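# Kernel Thinning Without Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the maximum mean discrepancy (MMD) guarantee for kernel thinning due to Dwivedi and Mackey. Their proof bounds the supremum of a random function by covering and chaining and then converts that bound into an MMD bound. The MMD is the $L^2$ norm of the same function, and Jensen's inequality carries a sub-Gaussian tail bound from single points to a root mean square without loss. No supremum is therefore needed. The resulting proof has two short lemmas, applies to the unmodified algorithm, and keeps the original success probability. It also removes a Lipschitz assumption, lowers the constants, and eliminates a factor $\sqrt{\log\log n}$ from the rates for light-tailed inputs.

**Keywords:** coresets, kernel thinning, maximum mean discrepancy, square-root kernel, sub-Gaussianity

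## 1 Introduction

When each function evaluation is expensive, one would like to average over $N$ representative points in place of all $n$ points of a sample. Random subsampling typically introduces an error of order $N^{-1/2}$. The kernel thinning algorithm of Dwivedi and Mackey (2024, hereafter DM) achieves error of order $N^{-1}$, up to logarithmic and tail-dependent factors, uniformly over the unit ball of a reproducing kernel Hilbert space (RKHS). This is their main result (DM, Thm. 1), and its proof passes through three further theorems and thirteen lemmas. Most of that work serves to bound an $L^\infty$ norm, a step that we show can be skipped.

### 1.1 MMD as an $L^2$ norm

We measure quality with a target kernel $k_\star$ on $\mathbb R^d$ and thin with a second kernel $k$.

**Definition 1 (MMD; Gretton et al., 2012).** For point sequences $\mathcal S,\mathcal S'$ with empirical distributions $\mu,\nu$, let $\mathrm{MMD}(\mathcal S,\mathcal S')\triangleq\sup|\mu f-\nu f|$, where $f$ ranges over the unit ball of the RKHS of $k_\star$.

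**Definition 2 (Square-root kernel; DM, Def. 5).** A kernel $k$ is a *square root* of $k_\star$ if each $k(x,\cdot)$ is measurable and square integrable and $k_\star(x,y)=\int k(x,z)k(y,z)\,dz$ for all $x,y$.

Write $\mu-\nu=\sum_iw_i\boldsymbol\delta_{x_i}$. The reproducing property and Def. 2 give
$$
\mathrm{MMD}^2(\mathcal S,\mathcal S')=\sum_{i,j}w_iw_jk_\star(x_i,x_j)=\int\Big(\sum_iw_ik(x_i,z)\Big)^2dz=\|\mu k-\nu k\|_{L^2}^2. \tag{1}
$$
We will estimate this integral one point $z$ at a time.

### 1.2 Our contributions

1. **A short proof of the MMD guarantee:** We derive the theorem of DM (Cor. 1) from one convexity inequality (Lem. 1) and one induction (Lem. 2). The proof uses no covers, no chaining, and no coupling to an auxiliary walk. The only concentration result it quotes is Hoeffding's lemma.

2. **A sharper bound under weaker assumptions:** Thm. 1 needs no smoothness of $k$ and contains no metric entropy term. It improves DM's rates in each of their non-compact regimes (Cor. 2).

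Secs. 2 and 3 set out the assumptions and the algorithm. Sec. 4 states the MMD guarantees and resolves a notational inconsistency in the original statement. Sec. 5 states the two lemmas, and Sec. 6 discusses earlier work. The complete proof of Thm. 1 is in Apps. A–C.

**Notation.** We write $\mu k\triangleq\int k(x,\cdot)\,d\mu(x)$ and $a_+\triangleq\max(a,0)$, and $\mathbb I$ denotes an indicator. The RKHS of $k$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_k$. A Euclidean ball of radius $r$ has volume $V(r)\triangleq\pi^{d/2}r^d/\Gamma(\frac d2+1)$.

## 2 Input and Kernel Assumptions

The input $\mathcal S_n=(x_i)_{i=1}^n$ is any fixed sequence in $\mathbb R^d$, with empirical distribution $\mathbb P_n$ and radius $R\triangleq\max_i\|x_i\|_2$. Random inputs that are independent of the algorithm's randomness are covered by conditioning.

**Assumption 1 (Bounded square root).** The kernel $k$ is a square root of $k_\star$, and $K\triangleq\sup_{x,y}|k(x,y)|\in(0,\infty)$.

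We describe the tails of $k$ by
$$
\tau(r)\triangleq\sup_x\Big(\int_{\|z-x\|_2\ge r}k(x,z)^2\,dz\Big)^{1/2}
\quad\text{and}\quad
\rho(\epsilon)\triangleq\inf\{r\ge0:\tau(r)\le\epsilon K\}.
$$
Spheres have measure zero, so monotone convergence gives $\tau(\rho(\epsilon))\le\epsilon K$ whenever $\rho(\epsilon)<\infty$.

## 3 Kernel Thinning

We recall DM's algorithm, starting with its basic step.

**Kernel halving.** The input is a sequence $(y_i)_{i=1}^{2h}$ and parameters $(\delta_i)_{i=1}^h$. Start from $\psi_0=0$ and $\sigma_0=0$. For $i=1,\dots,h$:

1. Set $f_i=k(y_{2i-1},\cdot)-k(y_{2i},\cdot)$, $\;b_i=\|f_i\|_k$, and $\alpha_i=\langle\psi_{i-1},f_i\rangle$.
2. Set
$$
a_i=\max\Big(b_i\sigma_{i-1}\sqrt{2\log(2/\delta_i)},\ b_i^2\Big),\qquad
\sigma_i^2=\sigma_{i-1}^2+b_i^2\Big(1-\frac{(2a_i-b_i^2)\sigma_{i-1}^2}{a_i^2}\Big)_+. \tag{2}
$$
3. With probability $\min(1,\frac12(1-\alpha_i/a_i)_+)$, keep $y_{2i}$ and set $\eta_i=1$. Otherwise keep $y_{2i-1}$ and set $\eta_i=-1$.
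4. Set $\psi_i=\psi_{i-1}+\eta_if_i$.

If $b_i=0$, either point may be kept, and $\psi$ and $\sigma$ do not change. The function $\psi_h$ is the sum of $k(y,\cdot)$ over discarded points minus the sum over kept points. The input and output empirical distributions therefore satisfy
$$
\mathbb Q_{\rm in}k-\mathbb Q_{\rm out}k=\psi_h/(2h). \tag{3}
$$

**KT-SPLIT.** Fix an integer $1\le m\le\log_2n$ and positive parameters $(\delta_i)_{i\le n/2}$, and let $N\triangleq\lfloor n/2^m\rfloor$ (DM's $n_{\rm out}$). The first $2^mN$ input points are halved, and both halves are halved again, for $m$ rounds in all. Round $j$ uses the parameters $2^{j-1}\delta_i/m$. The result is $2^m$ candidates of size $N$. We need only the candidate $\mathcal S^{(m)}$ formed by the points kept in every round. DM interleave the rounds, but no round uses decisions from a later one, so running them in order gives the same law.

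**KT-SWAP.** A baseline subsequence of size $N$, such as every $2^m$-th point, joins the candidates, and the candidate closest to $\mathcal S_n$ in MMD is selected. Each of its points is then replaced, once and in order, by an input point that minimizes the MMD. Leaving a point in place is always an option, so the output $\mathcal S_{\rm KT}$ satisfies
$$
\mathrm{MMD}(\mathcal S_n,\mathcal S_{\rm KT})\le\mathrm{MMD}(\mathcal S_n,\mathcal S^{(m)}). \tag{4}
$$

## 4 MMD Guarantees

Our bounds involve the quantities
$$
\delta^\star\triangleq\min_i\delta_i,\qquad
\Lambda\triangleq\log\frac{6m}{2^m\delta^\star},\qquad
p\triangleq\sum_{j=1}^m\frac{2^{j-1}}m\sum_{i=1}^{2^{m-j}N}\delta_i.
$$
We assume $p<1$, since the guarantees are otherwise vacuous. Every parameter passed to kernel halving is then below $1$. In particular $2^{m-1}\delta^\star/m<1$, so $\Lambda>\log3>1$.

### 4.1 Finite-sample guarantees

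Our main result is proved in App. C.

**Theorem 1 (MMD guarantee without smoothness).** *Under Assump. 1, fix any $r\ge0$ and $\delta'\in(0,1)$. With probability at least $1-\delta'-p$,*
$$
\mathrm{MMD}(\mathcal S_n,\mathcal S_{\rm KT})\le2\tau(r)+\frac KN\sqrt{V(R+r)}\,\Big[2\,\mathbb I(2^m\nmid n)+\sqrt{10\,\Lambda\log(2/\delta')}\Big].
$$

DM assume further that the functions $k(x,\cdot)$ are $L$-Lipschitz and that both $\tau(r)$ and $\bar\tau(r)\triangleq\sup_{\|x-y\|_2\ge r}|k(x,y)|$ vanish as $r\to\infty$. Their bound uses the radii
$$
R_k\triangleq\inf\{r:\bar\tau(r)\le K/n\},\quad
\tilde R\triangleq\min\big(R,\ n^{1+\frac1d}R_k+n^{\frac1d}K/L\big),\quad
R'\triangleq\max\big(R,\rho(1/N)\big)
$$
and the factor
$$
\mathfrak M\triangleq2\,\mathbb I(2^m\nmid n)+37\sqrt\Lambda\,\Big[\sqrt{\log(4/\delta')}+5\sqrt{d\log\big(2+\tfrac{2L}K(R_k+\tilde R)\big)}\Big].
$$

**Corollary 1 (DM, Thm. 1).** *Under these assumptions, for any fixed $\delta'\in(0,1)$, with probability at least $1-\delta'-p$,*
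$$
\mathrm{MMD}(\mathcal S_n,\mathcal S_{\rm KT})\le\frac KN\Big[2+\sqrt{\tfrac{(4\pi)^{d/2}}{\Gamma(d/2+1)}}\,(R')^{d/2}\,\mathfrak M\Big]. \tag{5}
$$

*Proof.* Take $r=R'$ in Thm. 1. Then $\tau(r)\le K/N$ and $V(R+r)\le V(2R')=(4\pi)^{d/2}(R')^d/\Gamma(\frac d2+1)$. The bracket in Thm. 1 is at most $\mathfrak M$. ∎

**Remark 1 (The tail radius in DM's statement).** DM denote the tail radius in their theorem by $R'_{k,N}$. Their proof (App. M, item (c)) and their kernel calculations (App. O) take this to mean $\rho(1/N)$, as we do. Their Def. 7, however, reads $R'_{k,n}=\rho(n^{-1/2})$, and substituting $N$ for $n$ there would give $\rho(N^{-1/2})$. With that radius, (5) is false. Thm. 1 gives the corrected inequality, in which the leading $2$ becomes $2\sqrt N$. The counterexample in App. D shows that the order $\sqrt N$ is necessary.

### 4.2 Rates

Taking $r=\rho(n^{-1/2})$ in Thm. 1 gives the following rates for outputs of size about $\sqrt n$.

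**Corollary 2 (MMD rates).** *Fix $k$ satisfying Assump. 1. Suppose that $m=\lfloor\frac12\log_2n\rfloor$, $\log(1/\delta^\star)=O(\log n)$, and $p=o(1)$. With $r_n\triangleq\max(1,R,\rho(n^{-1/2}))$,*
$$
\mathrm{MMD}(\mathcal S_n,\mathcal S_{\rm KT})=O\big(r_n^{d/2}\sqrt{\log n/n}\big)\quad\text{in probability}.
$$

| Regime | Growth of $r_n$ | MMD rate | Factor saved over DM, Cor. 1 |
|---|---|---|---|
| Compact | $1$ | $\sqrt{\log n/n}$ | $1$ |
| Sub-Gaussian | $\sqrt{\log n}$ | $(\log n)^{(d+2)/4}/\sqrt n$ | $\sqrt{\log\log n}$ |
| Sub-exponential | $\log n$ | $(\log n)^{(d+1)/2}/\sqrt n$ | $\sqrt{\log\log n}$ |
| Heavy-tailed | $n^{1/q}$ | $n^{d/(2q)}\sqrt{\log n/n}$ | $\sqrt{\log n}$ |

## 5 Sub-Gaussian Guarantees

Both lemmas behind Thm. 1 use the following notion, taken from Carrell et al. (2025, Def. 3).

**Definition 3 (Sub-Gaussianity on an event).** A real random variable $X$ is *$s$-sub-Gaussian on the event $\mathcal E$* if $\mathbb E[\mathbb I_{\mathcal E}\,e^{tX}]\le e^{s^2t^2/2}$ for all $t\in\mathbb R$.

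The first lemma, proved in App. A, takes the place of covering and chaining. It assumes nothing about the dependence between different points $z$.

**Lemma 1 (Root mean square tail bound).** *Let $\mu$ be a probability measure and $W$ a jointly measurable random function. If every $W(z)$ is $s$-sub-Gaussian on the same event $\mathcal E$, then for each $\delta\in(0,1]$,*
$$
\Pr\big(\mathcal E\cap\{\|W\|_{L^2(\mu)}>s\sqrt{2\log(2/\delta)}\}\big)\le\delta.
$$

When $\mu$ is a point mass, this is the usual tail bound for one variable. The second lemma, proved in App. B, supplies the pointwise hypothesis.

**Lemma 2 (Pointwise error of kernel halving).** *Run kernel halving on $2h$ fixed points with parameters $\delta_i\in[\delta,1]$, where $\delta>0$. There is an event $\mathcal E$ with $\Pr(\mathcal E^c)\le\sum_{i=1}^h\delta_i$ such that, for every $z$, the error $(\mathbb Q_{\rm in}k-\mathbb Q_{\rm out}k)(z)$ is $\frac Kh\sqrt{1+2\log(2/\delta)}$-sub-Gaussian on $\mathcal E$.*

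## 6 Discussion

The MMD guarantee for kernel thinning follows from pointwise control of the error. The geometry of $\mathbb R^d$ enters only through the volume of one ball and the mass of $k^2$ outside it.

### 6.1 Related work on kernel halving

Kernel halving descends from the self-balancing walk of Alweiss et al. (2021), whose analysis exploits the linear drift of the walk and sets aside failed trajectories. Lem. 2 is not new in substance. Its induction is the calculation in DM's Thm. 3(i), and single-function guarantees of this kind appear in Dwivedi and Mackey (2022, Thm. 1) and Carrell et al. (2025).

We shorten DM's argument in two places. Carrying the success indicator through the induction removes their auxiliary walk and its coupling. Observing that $\sigma_i$ stops growing past a fixed level replaces their Thm. 3(v)–(vi). The summation over rounds and the treatment of leftover points follow DM.

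### 6.2 Related work on MMD and $L^\infty$ guarantees

Identity (1), in dual form, and the division of space into a ball and its complement are from DM (App. H). Inside the ball, DM pass to the $L^\infty$ norm. They bound it by chaining in one case and by a covering argument based on Phillips and Tai (2020) in the other.

Later analyses bound the MMD for the kernel used in halving, and they also use covers. Dwivedi and Mackey (2022, Thm. 2) and Li et al. (2024) cover an RKHS ball, while Carrell et al. (2025, Thm. 1) cover a Euclidean ball after a spectral truncation. We know of no earlier proof of the square-root guarantee that avoids a uniform bound.

The ingredients of Lem. 1 are classical. Integrating pointwise moment bounds is the standard way to apply Khintchine's inequality, and the hyperbolic cosine of a norm is a familiar tool in vector concentration (Pinelis, 1994). Our contribution is to show that they suffice for DM's theorem and strengthen it.

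### 6.3 Limitations and future directions

Our argument does not recover DM's separate $L^\infty$ guarantee (their Thm. 4); see Bozzai and Rothvoss (2023) for further chaining results on that problem. The factor $\sqrt{\log n}$ in Cor. 2 comes from the thresholds (2). Since Lem. 1 does not depend on the algorithm, any halving rule with a smaller sub-Gaussian constant would reduce this factor.

## Appendix A. Proof of Lem. 1: Root mean square tail bound

Let $X=\|W\|_{L^2(\mu)}$ and $t>0$. The function $x\mapsto\cosh(t\sqrt x)=\sum_{\ell\ge0}t^{2\ell}x^\ell/(2\ell)!$ is convex on $[0,\infty)$, so Jensen's inequality gives
$$
\tfrac12e^{tX}\le\cosh(tX)\le\int\cosh(tW(z))\,d\mu(z).
$$
Multiplying by $\mathbb I_{\mathcal E}$ and applying Tonelli's theorem yields $\mathbb E[\mathbb I_{\mathcal E}e^{tX}]\le2e^{s^2t^2/2}$. If $s>0$, the claim follows from Markov's inequality with $t=\sqrt{2\log(2/\delta)}/s$. If $s=0$, letting $t\to\infty$ shows that $X=0$ almost surely on $\mathcal E$. ∎

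## Appendix B. Proof of Lem. 2: Pointwise error of kernel halving

We use Hoeffding's lemma (Hoeffding, 1963): a random variable $\eta\in[-1,1]$ satisfies $\mathbb Ee^{t\eta}\le e^{t\mathbb E\eta+t^2/2}$ for all real $t$.

The quantities $f_i,b_i,a_i,\sigma_i$ are not random, and $b_i^2\le4K$. Steps with $b_i=0$ change nothing, so we ignore them. Define $\mathcal E_i\triangleq\{|\alpha_\ell|\le a_\ell\text{ for all }\ell\le i\}$ and $\mathcal E\triangleq\mathcal E_h$.

**Exponential moments.** We show by induction that
$$
\mathbb E\big[\mathbb I_{\mathcal E_i}e^{\langle\psi_i,u\rangle}\big]\le e^{\sigma_i^2\|u\|_k^2/2}\quad\text{for every $u$ in the RKHS of $k$}. \tag{6}
$$
This is clear for $i=0$. For $i\ge1$, put $t=\langle f_i,u\rangle$ and $v=u-tf_i/a_i$. The signs $\eta_1,\dots,\eta_{i-1}$ determine $\mathcal E_i$, and on this event $\eta_i$ has conditional mean $-\langle\psi_{i-1},f_i\rangle/a_i$. Hoeffding's lemma, the inclusion $\mathcal E_i\subseteq\mathcal E_{i-1}$, and the induction hypothesis give
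$$
\mathbb E\big[\mathbb I_{\mathcal E_i}e^{\langle\psi_i,u\rangle}\big]\le e^{t^2/2}\,\mathbb E\big[\mathbb I_{\mathcal E_{i-1}}e^{\langle\psi_{i-1},v\rangle}\big]\le e^{(t^2+\sigma_{i-1}^2\|v\|_k^2)/2}.
$$
To finish the induction, expand $\|v\|_k^2$ and use $t^2\le b_i^2\|u\|_k^2$ and (2):
$$
t^2+\sigma_{i-1}^2\|v\|_k^2=\sigma_{i-1}^2\|u\|_k^2+t^2\Big(1-\frac{(2a_i-b_i^2)\sigma_{i-1}^2}{a_i^2}\Big)\le\sigma_i^2\|u\|_k^2.
$$

**Probability of $\mathcal E$.** By (6), $\alpha_i$ is $b_i\sigma_{i-1}$-sub-Gaussian on $\mathcal E_{i-1}$. The one-variable case of Lem. 1 and the choice of $a_i$ give $\Pr(\mathcal E_{i-1}\setminus\mathcal E_i)\le\delta_i$. Hence $\Pr(\mathcal E^c)\le\sum_i\delta_i$.

**Size of $\sigma_h$.** Let $c=\sqrt{2\log(2/\delta)}>1$. Since $b_i^2\le a_i$, (2) implies
$$
\sigma_i^2-\sigma_{i-1}^2\le4K\,(1-\sigma_{i-1}^2/a_i)_+.
$$
Each increment is thus at most $4K$. It is zero once $\sigma_{i-1}^2\ge4Kc^2$, because then $\sigma_{i-1}\ge cb_i\ge b_i$ and so $a_i\le\sigma_{i-1}^2$. Therefore $\sigma_h^2\le4K(1+c^2)$.

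The lemma now follows from (3) and (6) with $u=tk(z,\cdot)/(2h)$ for $t\in\mathbb R$, since $\|k(z,\cdot)\|_k^2\le K$. ∎

## Appendix C. Proof of Thm. 1: MMD guarantee without smoothness

Let $\mathbb Q_0$ be the empirical distribution of the first $2^mN$ inputs, and let $\mathbb Q_j$ be that of the points kept through round $j$. By (1) and (4), it suffices to bound $\|\mathbb P_nk-\mathbb Q_mk\|_{L^2}$. With $B$ the ball of radius $R+r$ about the origin, this norm is at most
$$
\|\mathbb P_nk-\mathbb Q_mk\|_{L^2(B^c)}+\|\mathbb P_nk-\mathbb Q_0k\|_{L^2(B)}+\|\mathbb Q_0k-\mathbb Q_mk\|_{L^2(B)}. \tag{7}
$$

**The tail.** Every point outside $B$ is at distance at least $r$ from every $x_i$, so $\|k(x_i,\cdot)\|_{L^2(B^c)}\le\tau(r)$. Both $\mathbb P_nk$ and $\mathbb Q_mk$ are averages of these functions. The first term of (7) is therefore at most $2\tau(r)$.

**The leftover points.** The second term vanishes if $2^m\mid n$. Otherwise fewer than $2^m$ points are left over, so $|\mathbb P_nk-\mathbb Q_0k|\le2K\cdot2^m/n\le2K/N$ everywhere. The term is then at most $\frac{2K}N\sqrt{V(R+r)}$.

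**The halving rounds.** Fix $z$, and condition on the rounds before round $j=m-\ell$. This round outputs $2^\ell N$ points, and its parameters are at least $\delta=2^{j-1}\delta^\star/m$, for which $\log(2/\delta)\le\Lambda+\ell$. By Lem. 2 and $\Lambda>1$, the error $(\mathbb Q_{j-1}k-\mathbb Q_jk)(z)$ is conditionally $s_j$-sub-Gaussian on an event $\mathcal E^{(j)}$ that does not depend on $z$, where
$$
s_j^2=\frac{K^2\Lambda}{N^2}\cdot\frac{3+2\ell}{4^\ell}.
$$
Let $\mathcal E=\bigcap_j\mathcal E^{(j)}$, so that $\Pr(\mathcal E^c)\le p$. Taking conditional expectations from round $m$ back to round $1$ gives
$$
\mathbb E\big[\mathbb I_{\mathcal E}\,e^{t(\mathbb Q_0k-\mathbb Q_mk)(z)}\big]\le\prod_{j=1}^me^{s_j^2t^2/2}\le\exp\Big(\frac{5K^2\Lambda}{N^2}\cdot\frac{t^2}2\Big),
$$
because $\sum_{\ell\ge0}(3+2\ell)4^{-\ell}=44/9<5$. Now apply Lem. 1 with $\mu$ uniform on $B$ (if $B$ has volume zero, the third term of (7) vanishes). With probability at least $1-\delta'-p$, the third term is at most
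$$
\frac KN\sqrt{V(R+r)}\sqrt{10\,\Lambda\log(2/\delta')}.
$$
Adding the three bounds proves the theorem. ∎

## Appendix D. Proof of Rem. 1: The tail radius in DM's statement

This appendix is not used in the proofs above. Fix an even $N\ge4$ and $C<\sqrt{N/170}$. We show that Cor. 1 fails if $\rho(1/N)$ is replaced by $\rho(N^{-1/2})$ and the leading $2$ by $C$. Taking $N=1000$ covers $C=2$.

**The kernel.** Let $d=1$ and $0<\epsilon\le1/(4N)$, and put $v_1=(1,-1)$, $v_2=(-1,3)$, $v_3=(0,-1)$. On $[0,4\epsilon]$, let $\Phi$ interpolate linearly between the values $0,v_1,v_2,v_3,0$ at $0,\epsilon,\dots,4\epsilon$. Since $\int_0^{4\epsilon}\Phi\Phi^\top\preceq40\epsilon I$, we can write
$$
\tfrac{10}NI-\int_0^{4\epsilon}\Phi\Phi^\top=g_1g_1^\top+g_2g_2^\top\quad\text{with }\|g_j\|_2^2\le10/N.
$$
On $[j,j+1]$ for $j=1,2$, let $\Phi$ be $g_j$ times the tent function of height $\sqrt3$. Set $\Phi=0$ elsewhere. Then $\int\Phi\Phi^\top=\frac{10}NI$.

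The kernel $k(x,y)=\Phi(x)^\top\Phi(y)$ is compactly supported and is a square root of $k_\star=\frac{10}Nk$. It has $K=10$, $L=O(1/\epsilon)$, and $R_k\le3$. Moreover $\tau(0)=K/\sqrt N$, so $\rho(N^{-1/2})=0$.

**The input.** Let $m=1$, and identify the points $\epsilon,2\epsilon,3\epsilon$ with their features $v_1,v_2,v_3$. The input consists of $N/2$ pairs $(v_3,v_1)$ followed by $N/2$ pairs $(v_3,v_2)$. Its mean feature is zero, so a coreset with mean feature $\bar v$ has MMD $\sqrt{10/N}\,\|\bar v\|_2$.

Take $\delta'=\delta_i=2e^{-50N^2}$. Then $\alpha_1=0$ and $\sigma_1=1$, and for $i\ge2$ we have $|\alpha_i|\le5Nb_i\le a_i/2$. Every sign sequence therefore has probability at least $4^{-N}>\delta'+p$.

**The output.** Consider the outcome in which halving keeps $v_1$ from each of the first $N/2$ pairs and $v_3$ from the rest. The two candidates have means $\pm(\frac12,-1)$. The baseline of every second point has mean $(0,1)$, so it is selected.

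The baseline's feature sum is $(0,N)$. Replacing a copy of $v_1$ by $v_2$ or $v_3$ would give the longer vector $(-2,N+4)$ or $(-1,N)$. Hence its first $N/2$ points remain equal to $v_1$.

The vector $(4,1)$ has inner products $3,-1,-1$ with $v_1,v_2,v_3$. Whatever the remaining swaps do, the output satisfies $(4,1)\cdot\bar v\ge1$, and so
$$
\mathrm{MMD}(\mathcal S_n,\mathcal S_{\rm KT})\ge\sqrt{\frac{10}{17N}}=\frac KN\sqrt{\frac N{170}}.
$$
The altered bound has $R'=3\epsilon$, so for fixed $N$ it equals $\frac KN\big[C+O(\sqrt{\epsilon\log(1/\epsilon)})\big]$ as $\epsilon\to0$. For small $\epsilon$, it is violated with probability greater than $\delta'+p$. ∎
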